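# Learning in Robust Markov Decision Processes with Hidden Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Xu and Mannor showed that regret of order $\sqrt m$ over $m$ episodes remains possible when unknown parts of an MDP are adversarial. Their method needs to know which part produced each transition. We determine how far this requirement can be relaxed. Transitions are mixtures of components with known weights and known nominal laws, at most $f$ components are adversarial, and the component used is reported with probability $\rho$. For known $f$ and $\rho$, we find the minimax regret over models of unrestricted size, up to a logarithm and factors polynomial in $f$ and the horizon. It is a minimum of $f+1$ power laws, running from $\sqrt m\,\rho^{-(1-2^{-f})/2}$ to $m^{(f+1)/(f+2)}$. The lower bound uses three states and a stationary adversary. The upper bound holds against adaptive adversaries. It also accommodates the original model, at the additive cost of the original bound.

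## 1 Introduction

A robust Markov decision process (MDP) guards against every transition law in given uncertainty sets. This is wasteful when most of the system behaves well. Lim et al. [2013] showed that a learner can discover where protection is needed. In their model an unknown set of state-action pairs is adversarial. Their algorithm, OLRM, has regret $\tilde O(ST\sqrt{A\tau})$ against the minimax value, with $S$ states, $A$ actions, horizon $T$ and $\tau=mT$ steps.

OLRM charges every prediction error to the pair that caused it, and stops trusting a pair whose errors add up to too much. In larger systems the cause is often unobserved. An action may send a job to one of many servers, and only the result comes back. This is the structure of factor-matrix robust MDPs [Goyal and Grand-Clément, 2023], in which each transition law is a known mixture of shared components.

We ask how much of the guarantee survives when the component is reported only with probability $\rho$. Suppose the nominal laws are known and at most $f\ge1$ components are adversarial. Define

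$$\epsilon_j=\Big(m\,(\rho m)^{2^j-1}\Big)^{-1/(2^{j+1}+f-j)},\qquad \epsilon=\min_{0\le j\le f}\epsilon_j,\qquad R_f(m,\rho)=m\epsilon,\tag{1}$$

where only $\epsilon_0=m^{-1/(f+2)}$ is used if $\rho=0$. We prove that the best regret bound independent of the size of the model is $R_f(m,\rho)$, up to a logarithm and factors polynomial in $f$ and $T$. For example,

$$R_1=\min\{m^{2/3},\ m^{1/2}\rho^{-1/4}\},\qquad R_2=\min\{m^{3/4},\ m^{3/5}\rho^{-1/5},\ m^{1/2}\rho^{-3/8}\}.$$

The three regimes of $R_2$ meet at $\rho=m^{-3/4}$ and $\rho=m^{-4/7}$.

With full reporting, $R_f=\sqrt m$ for every $f$. With none, the rate is that of a Lipschitz bandit in dimension $f$ [Kleinberg et al., 2008]. In between, it is smaller than the rate $\sqrt{m/\rho}$ familiar from label-efficient prediction [Cesa-Bianchi et al., 2005]. We also show that neither knowledge of the nominal laws nor knowledge of $f$ can be dropped. All our lower bounds concern this extension of the model of Lim et al. We claim no new lower bound for their fully observed model.

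Appel and Kosoy [2025] and Liu et al. [2026] obtain $\sqrt m$ regret in tabular robust MDPs and Markov games without being given uncertainty sets. Their tabular bounds grow with the numbers of states and actions. Schlisselberg et al. [2026] study a few adversarial stages against a hindsight benchmark. Without an adversary, our model is a linear MDP, whose regret is polynomial in the number $d$ of components [Jin et al., 2020].

At $\rho=0$ our hard instance is a sparse linear bandit. Known bounds there are $\tilde O(\sqrt{fdm})$ [Abbasi-Yadkori et al., 2012], and order $m^{2/3}$ given a well-conditioned exploration distribution [Hao et al., 2020]. Our bounds involve neither $d$ nor such a distribution.

Our algorithm takes its optimistic planning and componentwise checks from OLRM. Its search over sets of suspects is a statistical version of the diagnosis tree of Reiter [1987]. The new ingredient is the shape of the tree, which is the same in the upper and lower bounds.

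## 2 Problem setting

There are finite sets of states, actions and *components*. The learner knows the rewards $r(s,a)\in[0,1]$ and, for each pair $(s,a)$, a probability vector $\phi(s,a)$ over components. For each component $i$ it knows a nonempty compact set $\mathcal U_i$ of next-state distributions.

Executing $(s,a)$ draws a component $I\sim\phi(s,a)$, which then draws the next state. An unknown set $\mathcal F$ of components is *adversarial*. Such a component may use any law in $\mathcal U_I$, chosen from the entire past, including the current action. Every other component is *stochastic* and always uses its nominal law $\mu_I\in\mathcal U_I$.

Components are of two known kinds.

- **Visible components.** There are $n\ge 0$ of them. Their nominal laws are unknown, their index is always reported, and any number of them may be adversarial.
- **Hidden components.** Each has a known nominal law $\mu_i\in\mathcal U_i$, and at most $f$ of them are adversarial. The index is reported with probability $\rho$, by an independent coin tossed after the transition.

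The model of Lim et al. has one visible component for each state-action pair and no hidden ones.

An episode has stages $t=0,\dots,T-1$ and an arbitrary initial state. Write $qV=\sum_{s'}q(s')V(s')$. The minimax value is given by $V_T^*=0$ and

$$V_t^*(s)=\max_a\Big\{r(s,a)+\sum_i\phi_i(s,a)\,\theta^*_{t,i}\Big\},\qquad \theta^*_{t,i}=\begin{cases}\min_{q\in\mathcal U_i}qV^*_{t+1},&i\in\mathcal F,\\ \mu_iV^*_{t+1},&i\notin\mathcal F.\end{cases}\tag{2}$$

The regret after $m$ episodes is

$$\Delta(m)=\sum_{e=1}^m\Big(V_0^*(s_0^e)-\sum_{t=0}^{T-1}r(s_t^e,a_t^e)\Big).$$

The learner is given $m$, $f$ and $\rho$.

## 3 The challenge of hidden components

Consider three states: *start*, *good* and *bad*. Each episode begins at start and moves at once to good (a *success*) or bad. These two states are absorbing, through two components with singleton uncertainty sets. The reward is 1 in good and 0 elsewhere.

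The other components are the non-root nodes of a tree of depth $f$. Each is hidden, has nominal success probability $1/2$, and has uncertainty set $[1/4,3/4]$. Every node at depth $l-1$ has $b_l\ge2$ children.

The actions are the leaves. The action with path $a_1,\dots,a_f$ picks a depth $l$ uniformly and uses a uniformly chosen sibling of $a_l$.

```
                       root
            /           |           \
         (1)            2*            3*
       /  |  \        / | \         / | \
    11* (12) 13*    21 22 23      31 32 33
```
*Figure 1: The tree for $f=2$. Action 12 uses the starred components.*

Suppose $\mathcal F$ is the path $z_1,\dots,z_f$ to a leaf $z$. Action $z$ avoids $\mathcal F$. Every other action uses exactly one adversarial component, namely $z_l$ at the first depth where its path differs from that of $z$. The adversary can therefore fix its laws once, so that all wrong actions lose the same amount $\gamma$.

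The following heuristic count, which ignores factors of $f$, suggests how wide the tree can be. Component $z_l$ has weight about $1/b_l$, so it must deviate by about $\gamma b_l$. This forces $b_l\lesssim1/\gamma$. A report carries information about $\gamma^2b_l$ on $z_l$, but only if the action already agrees with $z$ at depths $1,\dots,l-1$. So $z_l$ stays undetected if $\rho m\gamma^2b_l\lesssim b_1\cdots b_{l-1}$. The branching factors can thus square from one level to the next until they reach $1/\gamma$.

Accordingly, with $\epsilon$ from (1), put $x_0=1$ and

$$\beta_l=\min\Big\{\frac1\epsilon,\ \frac{x_{l-1}}{\rho m\epsilon^2}\Big\},\qquad x_l=\beta_lx_{l-1}\qquad(1\le l\le f).\tag{3}$$

The second term of the minimum is infinite if $\rho=0$.

**Lemma 1.** *We have $\epsilon\le1$, $\beta_l\ge1$ for all $l$, and $x_f=m\epsilon^2$.*

**Theorem 1.** *For all $f,m\ge1$, $T\ge2$ and $\rho\in[0,1]$, there is a model with three states, no visible components and at most $3^fm\epsilon^2$ actions with the following property. For every learner there are a set $\mathcal F$ of size $f$ and a fixed law for each of its components such that*

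$$\mathbb E\,\Delta(m)\ge\frac{T-1}{80f}\,R_f(m,\rho).$$

*The same holds if random reporting is replaced by at most $\rho m$ reports that the learner requests, each immediately after seeing the transition.*

Against an adversary that looks at the action, far fewer components are needed. Identify the $k$-th children of all nodes of the same depth, and let only the first differing depth deviate. The observations are unchanged up to relabeling, and the proof then uses only $O(f/\epsilon)$ components. Taking $\rho=0$ and $f$ large rules out every bound $O(d^{c}m^{1-c'})$ with constants $c,c'>0$. So without reports, the factor $SA$ in the analysis of OLRM cannot be replaced by a polynomial in the number $d$ of components.

## 4 Algorithm and main result

The algorithm keeps a set $F$ of *convicted* components. It also keeps a list of live *nodes*. Each node $C$ is a set of hidden components provisionally treated as adversarial. Equal sets created by different parents count as different nodes. Let

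$$L=\log(8f\tau^3/\delta),\qquad \Lambda=16fT^2L.$$

> **Input:** the known parts of the model, $m$, $f$, $\rho$, $\delta$.
>
> 1. Start with $F=\emptyset$ and the single live node $\emptyset$.
> 2. Observe the initial state $s_0$. Select the live node $C$ with the largest value $V^C_0(s_0)$ (Section 4.1).
> 3. Follow its greedy policy for one episode.
> 4. Apply the component checks and the node check (Section 4.2). Return to step 2.
>
> If no live node remains, act arbitrarily.

*Figure 2: The algorithm.*

### 4.1 Computing an optimistic policy

Compute $V^C$ by the recursion (2), replacing $\theta^*_{t,i}$ by

$$\theta_{t,i}=\begin{cases}\min_{q\in\mathcal U_i}qV^C_{t+1},&i\in C\cup F,\\ \mu_iV^C_{t+1},&i\notin C\cup F\text{ hidden},\\ \min\big\{T-t-1,\ \hat\mu_iV^C_{t+1}+T\sqrt{2L/N_i}\big\},&i\notin F\text{ visible}.\end{cases}$$

Here $N_i$ counts the uses of $i$ in completed episodes, and $\hat\mu_i$ is their empirical law. The last case equals $T-t-1$ if $N_i=0$.

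### 4.2 The checks

The *residual* of a step at stage $t$, with component $I$ and next state $s'$, is

$$Y=\theta_{t,I}-V^C_{t+1}(s')\in[-T,T].$$

The learner can compute it when $I$ is reported. A use of a hidden component $i$ is *active for $C$* if it occurs in an episode played with $C$ while $i\notin C\cup F$. All checks take place at the end of an episode.

**Visible check.** Convict a visible $i$ if the sum of its residuals exceeds $2T^2+10T\sqrt{SLN_i}$.

**Hidden check.** Let $k$ be the number of reported uses of $i$ that are active for $C$. Convict $i$ if their residuals sum to more than $T\sqrt{2kL}$.

**Node check.** The *unexplained shortfall* of an episode is

$$Z=V_0^C(s_0)-\sum_t r(s_t,a_t)-\sum_{\text{visible steps}}Y.$$

Let $m_C$ be the number of episodes played with $C$, and let $Z(C)$ be their total unexplained shortfall. Let $W(C,i)$ be the sum of $\phi_i(s,a)$ over all their steps. With $l=|C|$, remove $C$ from the list if

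$$Z(C)>\Lambda\epsilon\,(m_C+m/x_l).\tag{4}$$

If $C$ is removed and $l<f$, add the child $C\cup\{i\}$ for every hidden $i\notin C$ with

$$W(C,i)\ge Tm_C/\beta_{l+1}.\tag{5}$$

By (4), shallow nodes are allowed larger losses. This gives the hidden check time to convict components of small weight, so few suspects remain when the node is removed.

### 4.3 Analysis

The next three lemmas hold on an event $\mathcal E$ of probability at least $1-\delta$, defined in Appendix B.1.

**Lemma 2.** *No stochastic component is ever convicted.*

**Lemma 3.** *In every episode, each node $C\subseteq\mathcal F$ satisfies $V^C_t\ge V^*_t$ for all $t$.*

**Lemma 4.** *At the start of every episode, some live node is a subset of $\mathcal F$.*

**Theorem 2.** *In the model of Section 2, against every adversary, with probability at least $1-\delta$,*

$$\Delta(m)\le 15\,T\sqrt{Sn\tau L}+50f^2T^2L\,R_f(m,\rho).$$

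For $n=SA$, the first term has the order of the OLRM bound. The second term does not depend on the numbers of states, actions or components. For $n=0$, Theorems 1 and 2 agree up to a factor $O(f^3TL)$. The algorithm creates at most $(f+1)m$ nodes, so it runs in polynomial time given linear optimization over the sets $\mathcal U_i$.

The two theorems also give the rate when diagnosis must be paid for.

**Corollary 1.** *Fix $f\ge1$ and $T\ge2$, and let $n=0$. Suppose there are no free reports, but the learner may buy the report of the latest transition at unit cost. Over models of unrestricted size, the minimax expected sum of regret and payments is*

$$\tilde\Theta\Big(m^{(2^{f+1}-1)/(3\cdot2^f-1)}\Big).$$

These exponents are $3/5,\ 7/11,\ 15/23,\dots$, and they increase to $2/3$.

## 5 Are the assumptions needed?

OLRM is given neither the nominal laws nor a bound on $|\mathcal F|$. For hidden components, both matter.

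**Proposition 1.** *Suppose the nominal laws of hidden components are unknown. For all $m$, $\rho$ and $T\ge2$, there is a three-state model with $O(\log(m+1))$ components, exactly one of them adversarial and known to be so, in which every learner has worst-case expected regret at least*

$$\frac{(T-1)\,m}{112\sqrt{1+\rho m}}.$$

At $\rho=0$ this is linear in $m$. The adversary makes all wrong actions look alike, which turns a linear problem into the hard ReLU bandit of Dong et al. [2021]. Our proof adapts their packing idea.

**Proposition 2.** *Let $\rho=0$, $T=2$, $f\ge1$ and $B\ge1$. There is a model with no visible components in which every learner with expected regret at most $B$ whenever $|\mathcal F|=1$ has expected regret at least*

$$\frac{m}{384\,f\,B^{1/(f+1)}}$$

*on some instance with $|\mathcal F|=f$.*

Thus a learner that achieves the optimal order $m^{2/3}$ for one adversarial component suffers order at least $m^{7/9}$ for two, rather than $m^{3/4}$.

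## 6 Infinite horizon case

Let $n=0$. Assume that for every set $C$ of components there are a number $g^C$ and a function $h^C$ with values in $[0,H]$, where $H\ge 1$ is known, such that

$$g^C+h^C(s)=\max_a\Big\{r(s,a)+\sum_i\phi_i(s,a)\,\theta_i\Big\}.\tag{6}$$

Here $\theta_i=\min_{q\in\mathcal U_i}qh^C$ for $i\in C$, and $\theta_i=\mu_ih^C$ otherwise. The minimax gain is $g^{\mathcal F}$, and the regret is $\Delta(\tau)=\tau g^{\mathcal F}-\sum_{t=1}^\tau r(s_t,a_t)$.

**Theorem 3.** *Under these assumptions, an algorithm given $\tau,f,\rho,H,\delta$ has, with probability at least $1-\delta$,*

$$\Delta(\tau)\le54f^2HL\,R_f(\tau,\rho).$$

*For even $\tau$, every learner has expected regret at least $R_f(\tau,\rho)/(160f)$ on some instance with $H=1$ in which every admissible kernel is communicating and unichain.*

## 7 Conclusion

Square-root regret against adversarial parts of an MDP depends on being able to attribute transitions. With known hidden laws and a known bound $f$, formula (1) gives the cost of partial attribution. The optimal polynomial factors in $f$ and $T$ remain open, as does the exact rate when only a few hidden components have unknown laws.

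## A Proofs for Section 3

### A.1 Proof of Lemma 1

*Proof.* We have $\epsilon\le\epsilon_0\le1$. If $\rho=0$, then $\beta_l=1/\epsilon$ and $x_f=\epsilon^{-f}=m\epsilon^2$.

Let $\rho>0$ and put $v=1/(\rho m\epsilon^2)$. Since $\epsilon\le\epsilon_f$, we have $m\epsilon^2\le\rho^{-(1-2^{-f})}\le1/\rho$. Hence $v\ge1$, and by induction $\beta_l\ge1$ for all $l$.

Using $x_l\le vx_{l-1}^2$ for $l\le j$ and $x_l\le x_{l-1}/\epsilon$ for $l>j$ gives

$$x_f\le v^{2^j-1}\epsilon^{-(f-j)}=m\epsilon^2\,(\epsilon_j/\epsilon)^{2^{j+1}+f-j}.$$

Since $x_l$ is nondecreasing, the minimum in (3) is attained by its second term on an initial segment of indices and by its first term afterwards. So equality holds for some $j$. Therefore $x_f$ is the minimum of the right side over $j$, which is $m\epsilon^2$. $\square$

### A.2 A testing lemma

We use the averaging argument of Auer et al. [2002]. For Bernoulli laws, $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. This is at most $6(p-q)^2$ for $q\in[1/4,3/4]$, and at most $4(p-q)^2$ for $q=1/2$.

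**Lemma 5.** *Let $\mathcal A_0$ be a set of at least two actions. Let $P_0$ and $P_z$, for $z\in\mathcal A_0$, be laws of the learner's history. If the average of $\mathrm{KL}(P_0\|P_z)$ over $z$ is at most $1/8$, then for some $z$ the expected number under $P_z$ of episodes that do not begin with action $z$ is at least $m/4$.*

*Proof.* Let $M_z$ count the episodes beginning with $z$. Pinsker's inequality gives

$$\mathbb E_zM_z\le\mathbb E_0M_z+m\sqrt{\mathrm{KL}(P_0\|P_z)/2}.$$

By $\sum_zM_z\le m$ and Jensen's inequality, the average of the right side is at most $m/2+m/4$. $\square$

### A.3 Proof of Theorem 1

*Proof.* Use the tree of Section 3 with $b_l=1+\lceil\beta_l\rceil$, and let $K_l=b_1\cdots b_l$ and $K_0=1$. By Lemma 1, $b_l-1\le2\beta_l$ and $x_l\le K_l\le3^lx_l$. Put $\gamma=\epsilon/(20f)$.

In instance $z$, let $\mathcal F=\{z_1,\dots,z_f\}$ and give $z_l$ the success probability $1/2-\gamma f(b_l-1)$. This is admissible, because $\gamma f(b_l-1)\le1/10$.

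Action $z$ succeeds with probability $1/2$, and the minimax value is $(T-1)/2$. An action that first differs from $z$ at depth $l$ gives weight $1/(f(b_l-1))$ to $z_l$ and no weight to the rest of $\mathcal F$. It succeeds with probability $1/2-\gamma$.

Let $P_z$ be the law of the history in instance $z$. Let $P_0$ be the reference law in which every tree component succeeds with probability $1/2-\gamma$. Only the first transition of an episode is informative. Apply the chain rule first to its outcome, and then to its report given the outcome.

If the action is $z$, the outcome contributes at most $4\gamma^2$. The report contributes nothing, since under both laws the component is independent of the outcome.

If the action first differs from $z$ at depth $l$, the outcome contributes nothing. The divergence between the joint laws of component and outcome is at most

$$4\gamma^2+\frac{6\,(\gamma f(b_l-1))^2}{f(b_l-1)}\le10f(b_l-1)\gamma^2.$$

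Each outcome has $P_0$-probability at least $0.45$. So given either outcome, a report contributes at most $23f(b_l-1)\gamma^2$.

Now average over a uniform $z$. A fixed action equals $z$ with probability $1/K_f$, and first differs from it at depth $l$ with probability at most $1/K_{l-1}$. Under either reporting rule, the $P_0$-expected number of informative reports is at most $\rho m$. The average divergence is therefore at most

$$\frac{4m\gamma^2}{K_f}+23f\rho m\gamma^2\sum_{l=1}^f\frac{b_l-1}{K_{l-1}}\le\frac{\gamma^2}{\epsilon^2}\,(4+46f^2)\le\frac18.$$

The first inequality uses $K_f\ge m\epsilon^2$ and $\rho m\epsilon^2\beta_l\le x_{l-1}$. Each episode with a wrong action has expected regret $(T-1)\gamma$, so Lemma 5 gives the result. $\square$

## B Proofs for Section 4

### B.1 The event $\mathcal E$

Each of the following statements fails with probability at most $e^{-L}$.

1. For fixed $N$, a sum of $N$ adapted terms in $[-T,T]$ with nonpositive conditional means is at most $T\sqrt{2NL}$ (Azuma–Hoeffding).
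2. If these terms have conditional mean zero and conditional variance at most $v$, the sum is at most $\sqrt{2NvL}+TL$ [Freedman, 1975].
3. Adapted indicators $\xi_k$ with conditional means $p_k$ satisfy $\sum\xi_k\le2\sum p_k+L$ at all times. This holds because $\exp\sum(\xi_k-2p_k)$ is a supermartingale.
4. The empirical law of $N$ independent samples from $\mu$ satisfies $\|\hat\mu-\mu\|_1\le2\sqrt{SL/N}$ [Weissman et al., 2003].

They also apply to predictably selected subsequences.

For each step put $\bar\theta=\sum_i\phi_i(s,a)\theta_{t,i}$. Define $X=\bar\theta-\theta_{t,I}$ if $I$ is visible, or if the step is an active use of an adversarial component. Otherwise define $X=\bar\theta-\theta_{t,I}+Y$.

In both cases $|X|\le T$. The conditional mean of $X$ is nonpositive: $\bar\theta-\theta_{t,I}$ has mean zero, and $Y$ is included only for a stochastic hidden component or a member of $C\cup F$. Telescoping the recursion for $V^C$ over each episode gives

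$$Z(C)=\sum_{\text{steps of }C}X+\sum_{i\in\mathcal F\setminus C\text{ hidden}}D(C,i),\tag{7}$$

where $D(C,i)$ is the sum of the residuals of the uses of $i$ that are active for $C$.

Let $\mathcal E$ be the event that the following hold throughout.

- **(E1)** After $N$ uses of a visible $i$, we have $\hat\mu_iV^*_{t+1}\ge\theta^*_{t,i}-T\sqrt{2L/N}$ for all $t$.
- **(E2)** If this $i$ is stochastic, then also $\|\hat\mu_i-\mu_i\|_1\le2\sqrt{SL/N}$.
- **(E3)** Over any $N$ consecutive uses of a visible component, the terms $qV^C_{t+1}-V^C_{t+1}(s')$ sum to at most $T\sqrt{2NL}$. Here $q$ is the law actually used.
- **(E4)** For a node $C$ and a stochastic hidden $i$, the first $k$ reported active residuals sum to at most $T\sqrt{2kL}$.
- **(E5)** For each node $C$, the first sum in (7) is at most $T\sqrt{2Tm_CL}$.
- **(E6)** For a node $C$ and an adversarial hidden $i$, let $u$ be the number of active uses, $k$ the number of those reported, and $D'$ the sum of the reported residuals. Then
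$$\rho D(C,i)\le D'+T\sqrt{2\rho uL}+TL,\qquad k\le2\rho u+L,\qquad u\le2W(C,i)+L.$$

Statement 1 gives (E1), (E3), (E4) and (E5). For (E4) we may condition on the reporting coin first, since it is independent of the next state. Statement 4 gives (E2).

The first part of (E6) is statement 2 applied to $(\rho-\xi)Y$, where $\xi$ is the reporting indicator and we condition on everything before the coin. The other two parts follow from statement 3.

Except in the last part of (E6), each sequence is identified by the step at which it starts and has at most $\tau$ possible lengths. In (E1) there are also $T$ stages. The last part of (E6) concerns at most $m$ played nodes and $f$ components. The union bound thus has at most $\tau^3+6\tau^2+fm\le8f\tau^3$ terms, and $\Pr(\mathcal E)\ge1-\delta$.

### B.2 Proof of Lemma 2

*Proof.* For hidden components this is (E4). Let $i$ be visible, stochastic and not yet convicted. At its $k$-th use with $k>2T$, we have $N_i\ge k-T\ge k/2$. By (E2),

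$$\theta_{t,i}-\mu_iV^C_{t+1}\le T\sqrt{SL/N_i}+T\sqrt{2L/N_i}\le4T\sqrt{SL/k}.$$

Each of the first $2T$ uses contributes at most $T$. Summing and adding (E3), the first $N$ residuals total at most $2T^2+10T\sqrt{SLN}$. So the check is passed. $\square$

### B.3 Proof of Lemma 3

*Proof.* By Lemma 2, $C\cup F\subseteq\mathcal F$. We use backward induction on $t$. Assume $V^C_{t+1}\ge V^*_{t+1}$. It suffices to show $\theta_{t,i}\ge\theta^*_{t,i}$ for all $i$.

For $i\in C\cup F$, both sides minimize over $\mathcal U_i$. For any other hidden $i$, we have $\theta_{t,i}\ge\mu_iV^*_{t+1}\ge\theta^*_{t,i}$, since $\mu_i\in\mathcal U_i$. For any other visible $i$, use (E1) and $\theta^*_{t,i}\le T-t-1$. $\square$

### B.4 Proof of Lemma 4

*Proof.* We first bound the harm that one adversarial hidden component can do to a node. Use the notation of (E6), with $D=D(C,i)$. One episode adds at most $T^2$ to $D'$, and active uses stop upon conviction. The hidden check therefore ensures $D'\le T\sqrt{2kL}+T^2$. With (E6), this gives

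$$\rho D\le4T\sqrt{\rho uL}+4T^2L.$$

If $\rho u\ge TL$, the right side is at most $8T^{3/2}\sqrt{\rho uL}$. If $\rho u<TL$, the same bound on $\rho D$ follows from $D\le Tu$. Hence, whenever $D>0$,

$$u\ge\frac DT\qquad\text{and}\qquad u\ge\frac{\rho D^2}{64T^3L}.\tag{8}$$

The initial node is a subset of $\mathcal F$. Suppose a node $C\subseteq\mathcal F$ of size $l$ is removed. We show that one of its children is a subset of $\mathcal F$.

By Lemma 1, $x_l\le m\epsilon^2$, so the right side of (4) is at least $2\Lambda\sqrt{m_C}$. By (E5), the first sum in (7) is at most half of that right side. Thus some hidden $i\in\mathcal F\setminus C$ has

$$D(C,i)>8T^2L\,\epsilon\,(m_C+m/x_l).$$

In particular, $l<f$.

Since $\epsilon m/x_l\ge1$, the first part of (8) gives $u\ge8L$ and $u\ge8T\epsilon m_C$. Since $(m_C+m/x_l)^2\ge4m_Cm/x_l$, the second part gives $u\ge4Tm_C\,\rho m\epsilon^2/x_l$. By (3), these imply $u\ge4Tm_C/\beta_{l+1}$. The last part of (E6) now yields

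$$W(C,i)\ge\frac{u-L}{2}\ge\frac u4\ge\frac{Tm_C}{\beta_{l+1}}.$$

So (5) holds, and $C\cup\{i\}\subseteq\mathcal F$ becomes live. $\square$

### B.5 Proof of Theorem 2

*Proof.* Work on $\mathcal E$. By Lemmas 3 and 4, the selected node always satisfies $V_0^C(s_0)\ge V_0^*(s_0)$. Therefore

$$\Delta(m)\le\sum_CZ(C)+\sum_{\text{visible steps}}Y.$$

Since $\sum_iW(C,i)\le Tm_C$, a node of size $l$ has at most $\beta_{l+1}$ children. So at most $x_l$ nodes of size $l$ are ever created. One episode adds at most $T^2$ to $Z(C)$, so $Z(C)$ exceeds the threshold in (4) by at most $T^2$. Summing over nodes, and using $x_f\le m\epsilon$,

$$\sum_CZ(C)\le(f+2)\Lambda\epsilon m+(f+1)x_fT^2\le50f^2T^2L\,m\epsilon.\tag{9}$$

Now fix a visible $i$ with $N_i$ uses in total. Up to its conviction, if any, its residuals sum to at most $3T^2+10T\sqrt{SLN_i}$. Afterwards $\theta_{t,i}\le qV^C_{t+1}$, so (E3) bounds the rest by $T\sqrt{2N_iL}$. By the Cauchy–Schwarz inequality,

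$$\sum_{\text{visible steps}}Y\le3nT^2+12T\sqrt{Sn\tau L}.$$

If $nT\le m$, then $nT^2\le T\sqrt{n\tau}$ and the theorem follows. Otherwise $T\sqrt{n\tau}\ge mT\ge\Delta(m)$, and it holds trivially. $\square$

### B.6 Proof of Corollary 1

*Proof.* Put $\rho=m^{-2^f/(3\cdot2^f-1)}$. The inequality $\epsilon_j\ge\rho$ is equivalent to $\rho\le m^{-2^j/(3\cdot2^j+f-j-1)}$. This is an equality for $j=f$. It holds for $j<f$ because $\rho\le m^{-1/3}$. Hence $\epsilon=\rho$, and $R_f(m,\rho)=\rho m$ is the claimed rate.

For the upper bound, buy each report independently with probability $\rho$ and apply Theorem 2 with $\delta=1/m$. The expected payment is $\rho mT$.

For the lower bound, modify any learner so that, when it is about to exceed $\rho m$ purchases, it stops buying and plays arbitrarily. Take the instance that Theorem 1 gives for the modified learner, and let $p$ be the probability that the modification takes effect.

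In this instance each episode has conditional expected regret between $0$ and $(T-1)\gamma$. So the original learner has expected regret at least $(T-1)\gamma m\max\{0,\,1/4-p\}$. Its expected payment is at least $p\rho m$. The sum is $\Omega(\rho m)$ for every $p$. $\square$

## C Proofs for Section 5

Both constructions use the three states of Section 3.

### C.1 Proof of Proposition 1

*Proof.* Let $d=\lceil16\log(m+1)\rceil$. Two independent uniform sign vectors in $\{\pm1\}^d$ have inner product larger than $d/2$ in absolute value with probability at most $2e^{-d/8}$. So there are $m+1$ sign vectors whose pairwise inner products are at most $d/2$ in absolute value. These are the actions. Put $\gamma=1/(7\sqrt{1+\rho m})$.

Component $0$ is adversarial, with success probability in $[1/2-\gamma/2,\,1/2+\gamma/2]$. There are also stochastic components $(k,\sigma)$ for $k\le d$ and $\sigma=\pm1$, with uncertainty set $[1/4,3/4]$. Action $a$ uses component $0$ with probability $1/2$. Otherwise it uses $(k,a_k)$ for a uniform $k$.

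In instance $z$, component $(k,\sigma)$ succeeds with probability $1/2+\gamma\sigma z_k$. On an action $a\ne z$ the adversary uses $1/2-\gamma\langle a,z\rangle/d$, so the action succeeds with probability exactly $1/2$. On action $z$ it uses $1/2-\gamma/2$. That action succeeds with probability $1/2+\gamma/4$, which is the minimax success probability.

Let $P_0$ make all these components fair coins. An unreported episode with $a\ne z$ contributes no divergence. Any other episode contributes at most $6\gamma^2$. The average divergence is thus at most $6\gamma^2(\rho m+1)<1/8$. Lemma 5 gives expected regret at least $(T-1)\gamma m/16$. $\square$

### C.2 Proof of Proposition 2

*Proof.* Use the tree with all branching factors equal to $b=\lceil(8B)^{1/(f+1)}\rceil$, and put $\gamma=1/(8fb)$. Add a component $0$ of the same kind as the tree components. Each leaf action uses it with probability $1/2$ and otherwise proceeds as before. Add a safe action whose only component has the singleton uncertainty set $\{1/2-\gamma/2\}$.

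In instance $0$, let $\mathcal F=\{0\}$ with success probability $1/2-2\gamma$. Every leaf action then succeeds with probability $1/2-\gamma$, and the safe action is minimax optimal. So the expected number of episodes with a leaf action is at most $2B/\gamma$.

In instance $z$, let $\mathcal F$ be the path to $z$, with success probabilities $1/2-2\gamma f(b-1)\ge1/4$. The outcome laws differ from those of instance $0$ only at action $z$, which now succeeds with probability $1/2$. The average divergence is at most

$$4\gamma^2\cdot\frac{2B}{\gamma b^f}=\frac{B}{fb^{f+1}}\le\frac18.$$

In instance $z$, every other action loses at least $\gamma/2$. Lemma 5 gives expected regret at least $m/(64fb)$, and $b\le6B^{1/(f+1)}$. $\square$

## D Analysis (infinite horizon case)

### D.1 Proof of Theorem 3

*Proof.* The operator in (6) is monotone and commutes with adding constants. So its $k$-th iterate from zero is within $H$ of $kg^C$. These iterates are nonincreasing in $C$, and hence so is $g^C$.

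Run Figure 2 with $T=1$ and $m=\tau$, treating each step as an episode. Select the live node with the largest $g^{C\cup F}$, breaking ties in a fixed order. Act greedily for $h=h^{C\cup F}$. In the checks, use

$$Y=\frac{\theta_I-h(s')}{H},\qquad Z=\frac{\bar\theta-h(s')}{H}.$$

Define $X$ as before, with $\bar\theta$ and $\theta_I$ divided by $H$. These quantities lie in $[-1,1]$, satisfy (7), and have the same conditional mean properties as before. Nothing else was used in (E4)–(E6), the hidden case of Lemma 2, Lemma 4 or (9). So all of these hold with $T=1$.

The selected gain is therefore at least $g^{\mathcal F}$. By (6), each step satisfies

$$g^{\mathcal F}-r(s,a)\le HZ+h(s')-h(s).$$

The function $h$ changes only at a removal or a conviction, so at most $(f+1)x_f+f$ times. The terms in $h$ thus telescope to at most $4fHx_f$. Adding $H$ times the bound (9) proves the upper bound.

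For the lower bound, use the model of Theorem 1 with $m=\tau/2$, and let good and bad return to start. Every admissible kernel is communicating and unichain, and (6) has a solution of span 1 for each $C$. The regret equals that of the episodic problem with $T=2$. Finally, $R_f(\tau/2,\rho)\ge R_f(\tau,\rho)/2$, because $\epsilon$ is nonincreasing in $m$. $\square$
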